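# Weak iISS is highly undecidable for impulsive systems with rational jump maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integral input-to-state stability (iISS) of an impulsive system is known to be equivalent to zero-input global uniform asymptotic stability (0-GUAS) together with the uniformly bounded-energy input bounded state (UBEBS) property. The equivalence holds in the strong sense and, when the impulse-time sequences are uniformly incrementally bounded (UIB), also in the weak sense. This paper shows that beyond UIB the weak equivalence cannot be repaired by any Borel or arithmetical condition, even for algebraic data. We construct one family of systems, in a fixed but large dimension, with flow $\dot x=-x$ and jumps $x^+=G_p(x)+u$. The map $G$ is rational in $(p,x)$, with rational coefficients and no real poles. Every member with $p\in[0,1]$ is weakly 0-GUAS and UBEBS. Over any set of sequences that is not UIB, the values of $p$ giving weak iISS form a non-Borel set, and the rational ones form a $\Sigma^1_1$-complete set. For some rational $p$ the system is weakly iISS but has no computable iISS gain.

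## I. Introduction

The state of an impulsive system follows a differential equation except at prescribed isolated instants, at which it is reset by a jump map. Its decay can be measured against elapsed time alone, which gives the weak stability notions [1], or against elapsed time plus the number of jumps, which gives the strong ones. The two coincide if the impulse-time sequences are UIB, meaning that the number of jumps in an interval is bounded by a function of its length.

The iISS property [2] bounds the state by a decaying term plus a function of the input energy. It equals 0-GUAS plus UBEBS for time-invariant systems [3] and for time-varying and switched systems [4]. Haimovich, Mancilla-Aguilar and Cardone [5] proved this equivalence for impulsive systems in the strong sense, with an explicit iISS gain. From it they recovered the weak equivalence over UIB families, first obtained in [6]. Their Lipschitz hypothesis on the jump map was removed in [7].

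The closest negative result is [8]. It gives a scalar system that is weakly 0-GUAS and UBEBS but, for one specific sequence, not weakly iISS. Its jump map is piecewise linear with infinitely many pieces, and tiny inputs carry the state across isolated fixed points. One could still hope to restore the weak equivalence by relaxing UIB only slightly, by requiring analytic or algebraic data, or by adding a third stability condition of the usual $\epsilon$-$\delta$ kind.

In this paper we rule out all three possibilities at once. Outside UIB, weak iISS is complete for the class $\Sigma^1_1$, already within a one-parameter family of rational jump maps. Asymptotic stability is known to be undecidable for saturated linear systems [9] and for homogeneous polynomial vector fields [10]. Such problems remain within the arithmetical hierarchy (cf. [11]), whereas weak iISS lies outside it.

Several ingredients have a history. Chains with summed errors, and continuous Lyapunov functions that vary only on a Cantor set of fixed points, belong to the theory of generalized recurrence [12]–[14]. The fixed points of a rational map form an algebraic set, so that mechanism is not directly available here. We replace the fixed points by a barrier that the dynamics computes. For this we use the Davis–Putnam–Robinson–Matiyasevich (DPRM) theorem [15] and the evaluation of Diophantine polynomials by matrix products, as in [16]. The complexity of recognizing uncountable closed sets is classical [17], [18]. The new step is the realization of such sets by rational jump maps, in a way that is valid for all initial states and for inputs acting on every coordinate.

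**Notation.** $|x|$ is the Euclidean norm, $|I|$ is the length of an interval $I$, and $a_+=\max\{a,0\}$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are as in [5]. We identify $\mathbb R^2$ with $\mathbb C$. A rational map is called *regular* if it has rational coefficients and its denominators have no real zeros. We abbreviate "recursively enumerable" to r.e.

## II. Problem Statement

### A. Impulsive systems

The systems of [5] have the form

$$\dot x(t)=f(t,x(t),u(t)),\ \ t\notin\sigma,\qquad x(t)=x(t^-)+g(t,x(t^-),u(t)),\ \ t\in\sigma. \tag{1}$$

The input $u$ is measurable and locally bounded. The sequence $\sigma$ belongs to the set $\mathcal I$ of strictly increasing sequences in $(0,\infty)$ without finite accumulation points. Solutions are right-continuous, and a solution starting at $t_0$ jumps at the instants of $\sigma\cap(t_0,\infty)$. We write $n^\sigma_{(s,t]}=\#(\sigma\cap(s,t])$. A family $\mathcal S\subset\mathcal I$ is UIB if $n^\sigma_{(s,t]}\le\varphi(t-s)$ for some nondecreasing $\varphi$, all $\sigma\in\mathcal S$ and all $t>s\ge0$.

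The results of [5] assume that $f$ and $g$ belong to the class $\mathcal{AL}$ of [5, Def. 3.1]. This class imposes a growth bound, continuity in the input at zero, and local Lipschitz continuity in the state under zero input, all uniformly in time. Our examples are

$$\Sigma_p:\qquad \dot x(t)=-x(t),\ \ t\notin\sigma,\qquad x(t)=G_p(x(t^-))+u(t),\ \ t\in\sigma, \tag{2}$$

where $x(t),u(t)\in\mathbb R^n$ and $(p,x)\mapsto G_p(x)$ is a regular rational map. They are forward complete, and their flow and jump maps belong to $\mathcal{AL}$.

### B. Stability definitions

For $\rho_1,\rho_2\in\mathcal K_\infty$, the input energy on $(t_0,t]$ is

$$E(t_0,t)=\int_{t_0}^t\rho_1(|u(s)|)\,ds+\sum_{\tau\in\sigma\cap(t_0,t]}\rho_2(|u(\tau)|).$$

**Definition 2.1.** Uniformly over $\mathcal S\subset\mathcal I$, system (1) is

a) *weakly 0-GUAS* if $|x(t)|\le\beta(|x(t_0)|,t-t_0)$ whenever $u=0$;

b) *UBEBS* if $\alpha(|x(t)|)\le|x(t_0)|+E(t_0,t)+c$;

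c) *weakly iISS* if

$$\alpha(|x(t)|)\le\beta(|x(t_0)|,t-t_0)+E(t_0,t). \tag{3}$$

In each case, one choice of $\beta\in\mathcal{KL}$, $\alpha,\rho_1,\rho_2\in\mathcal K_\infty$ and $c\ge0$ must serve for all $\sigma\in\mathcal S$, all $t\ge t_0\ge0$ and all solutions. A function $\rho_2$ for which (3) can be satisfied is called a *jump gain over $\mathcal S$*.

The strong notions have $t-t_0+n^\sigma_{(t_0,t]}$ as the second argument of $\beta$.

### C. Complexity definitions

A set $P\subset\mathbb R$ is *complete analytic* if it is analytic and every analytic subset of $\mathbb N^{\mathbb N}$ is the preimage of $P$ under a continuous map. Such a set is not Borel [17].

A set of integers or rationals is $\Sigma^1_1$ if it is defined by one existential quantifier over $\mathbb N^{\mathbb N}$ followed by an arithmetical condition. It is *$\Sigma^1_1$-complete* if, in addition, every $\Sigma^1_1$ set is its preimage under a computable map. Such a set is not arithmetical, so it cannot be decided even with an oracle for the halting problem [19].

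A function $\rho\in\mathcal K_\infty$ is *computable* if an algorithm approximates its values at rational points to any requested accuracy. A set $\mathbf K\subset[0,1]^2$ is *effectively closed* if it is obtained by removing from the square an r.e. family of open rectangles with rational vertices. Its *sections* are $K_p=\{\theta:(p,\theta)\in\mathbf K\}$.

## III. Limits of the Weak Characterization

### A. Main results

Our main result is as follows.

**Theorem 3.1.** There exist $n\in\mathbb N$, a regular rational map $G:\mathbb R\times\mathbb R^n\to\mathbb R^n$ and a set $P\subset[0,1]$ with the following properties.

a) For every $p\in[0,1]$, $\Sigma_p$ is weakly 0-GUAS and UBEBS uniformly over $\mathcal I$. More precisely,

$$|x(t)|\le 2e^{2\pi+1}e^{-(t-t_0)}|x(t_0)|\quad\text{if }u=0, \tag{4}$$

$$\tfrac18\log(1+|x(t)|)\le|x(t_0)|+\sum_{\tau\in\sigma\cap(t_0,t]}|u(\tau)|+\tfrac12. \tag{5}$$

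b) If $\mathcal S$ is not UIB and $p\in[0,1]$, then $\Sigma_p$ is weakly iISS uniformly over $\mathcal S$ if and only if $p\in P$.

c) $P$ is complete analytic and $P\cap\mathbb Q$ is $\Sigma^1_1$-complete.

d) For some rational $p\in P$, $\Sigma_p$ has no computable jump gain over any family that is not UIB.

e) A point $p\in[0,1]$ belongs to $P$ if and only if there is a continuous positive definite $W:\mathbb R^n\to\mathbb R$ with $W\circ G_p\le W$.

This will follow from a realization theorem that identifies the gains. For $\rho\in\mathcal K_\infty$ and $K\subset\mathbb R$, the Hausdorff content $h_\rho(K)$ is the infimum of $\sum_j\rho(|I_j|)$ over all countable covers of $K$ by bounded open intervals. It is countably subadditive and vanishes on countable sets.

**Theorem 3.2.** Let $\mathbf K\subset[0,1]^2$ be effectively closed, with $K_p\ne\emptyset$ for all $p\in[0,1]$. There is a regular rational map $G$ such that, for every $p\in[0,1]$, estimates (4) and (5) hold and so do the following.

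i) If $\rho\in\mathcal K_\infty$ and $h_\rho(K_p)=0$, then $\rho$ is not a jump gain of $\Sigma_p$ over any family that is not UIB.

ii) If $\rho\in\mathcal K_\infty$ is concave and $h_\rho(K_p)>0$, then $\rho$ is a jump gain of $\Sigma_p$ over $\mathcal I$.

iii) If $\mathcal S$ is not UIB, weak iISS of $\Sigma_p$ uniformly over $\mathcal S$ is equivalent to the uncountability of $K_p$. Both are equivalent to the existence of a continuous positive definite $W$ with $W\circ G_p\le W$.

The proofs occupy Sections III-B to III-D.

### B. Construction of the jump map

Fix $\mathbf K$ as in Theorem 3.2 and put $\tilde K_p=K_p+\pi\mathbb Z$. The state will contain a planar component $z$ that can grow only by turning counterclockwise. To turn, it needs a certificate that its argument lies outside $\tilde K_p$. The certificates are integer vectors $\nu$, tested by means of

$$\phi_\nu(p,\theta)=(\nu_1p-\nu_2)^2+(\nu_3\cos\theta+\nu_4\sin\theta)^2 .$$

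**Lemma 3.1.** There exist $k\ge4$ and $D\in\mathbb Z[\nu_1,\dots,\nu_k]$ such that

$$q_\nu(p,r,\theta):=1-r^2-D(\nu)^2-\phi_\nu(p,\theta)$$

satisfies the following for $p\in[0,1]$, $r\ge0$ and $\theta\in\mathbb R$.

a) If $\theta\in\tilde K_p$ or $r\ge1$, then $q_\nu\le0$ for all $\nu\in\mathbb Z^k$.

b) If $\theta\notin\tilde K_p$ and $r\le1/2$, then $q_\nu>0$ for some $\nu\in\mathbb Z^k$.

*Proof.* Let $R$ be the set of $\nu\in\mathbb Z^4$ such that $\phi_\nu>1$ on $\mathbf K$. Thus $\nu\in R$ exactly when the square is covered by $\{\phi_\nu>1\}$ and the complement of $\mathbf K$. Both are unions of r.e. families of rational rectangles, and a finite subcover can be searched for. Hence $R$ is r.e.

The DPRM theorem [15] states that every r.e. subset of $\mathbb Z^4$ is the projection, onto the first four coordinates, of the set of integer zeros of an integer polynomial. Let $D$ be such a polynomial for $R$.

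a) The case $r\ge1$ is clear, and so is the case $D(\nu)\ne0$, because then $D(\nu)^2\ge1$. In the remaining case $(\nu_1,\dots,\nu_4)\in R$. Since $\phi_\nu$ is $\pi$-periodic in $\theta$, we have $\phi_\nu(p,\theta)>1$ for $\theta\in\tilde K_p$.

b) Given an integer $N\ge 1$, take $\nu_1=N$ and let $\nu_2$ be an integer nearest to $Np$. If $\sin\theta\ne0$, take $\nu_3=N$ and let $\nu_4$ be an integer nearest to $-N\cot\theta$. Otherwise take $(\nu_3,\nu_4)=(0,N)$. Then $\phi_\nu(p,\theta)\le1/2$.

Suppose that $\phi_\nu(p',\theta')\le1$. Then $|p'-p|\le3/(2N)$. Since $|(\nu_3,\nu_4)|\ge N$, also $\operatorname{dist}(\theta',\theta+\pi\mathbb Z)\le2\arcsin(1/N)$. The compact set $\mathbf K$ misses $\{p\}\times(\theta+\pi\mathbb Z)$, so $(p',\theta')\notin\mathbf K$ if $N$ is large. Therefore $(\nu_1,\dots,\nu_4)\in R$. Extending it to a zero of $D$ gives $q_\nu\ge1/4$. ∎

Let $\mathbf m(\nu)\in\mathbb R^\ell$ list all monomials in $\nu$ of degree at most $\max\{2,2\deg D\}$, so that $|\mathbf m(0)|=1$. Write

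$$q_\nu(p,r,\theta)=\langle Q(p,r,\theta),\mathbf m(\nu)\rangle .$$

With $z=z_1+iz_2=re^{i\theta}$, the entries of $r^2Q$ are integer polynomials in $(p,z_1,z_2)$. Choose an integer $C_0$ such that

$$|Q|\le C_0(1+r^2),\qquad|\partial_\theta Q|\le C_0(1+r^2)\qquad\text{for }p\in[0,1]. \tag{6}$$

Each of the $2k$ shifts $\nu\mapsto\nu\pm e_i$ acts on $\mathbf m(\nu)$ through an integer matrix. Divide these matrices by a common integer bound on their operator norms, and call the results $T_3,\dots,T_J$, where $J=2k+2$. Let $\mathcal M$ be the closed convex cone generated by $\{\mathbf m(\nu):\nu\in\mathbb Z^k\}$. Then $\|T_j\|\le1$ and $T_j\mathcal M\subset\mathcal M$.

The state is $x=(z,X,Y,v)\in\mathbb C\times\mathbb R^\ell\times\mathbb R^\ell\times\mathbb R^{J+1}$, with $v=(v_0,\dots,v_J)$. Define

$$s(z)=\frac{r^2}{1+r^2},\qquad c_j=\frac{v_j^2}{1+|v|^2},$$

$$\omega=\frac{r^2}{8C_0(1+r^2)^2(1+|X|^2+|Y|^2)^2},\qquad A=\omega\,\langle Q,X\rangle,$$

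$$\Gamma_0=(0,0),\quad\Gamma_1=s(z)\,(\mathbf m(0),\mathbf m(0)),\quad\Gamma_2=(Y,Y),\quad\Gamma_j=(X,T_jX)\ \ (j\ge3).$$

The map $G_p:x\mapsto x^+$ is given by

$$z^+=\frac{z}{1-(1+i)c_0A},\qquad (X^+,Y^+)=\Big(1-\sum_{j=0}^Jc_j\Big)(X,Y)+\sum_{j=0}^Jc_j\Gamma_j,\qquad v^+=v. \tag{7}$$

For real $a$ we have $|1-(1+i)a|^2=1-2a+2a^2\ge1/2$. Hence $G$ is a regular rational map. Every point with $v=0$ is fixed by $G_p$.

The component $v$ selects operations. Operations $1,\dots,J$ write a certificate into $X$, and operation $0$ consumes it in order to turn $z$. Arbitrarily small values of $v$ suffice, because a burst may contain arbitrarily many jumps.

### C. Intermediate results

From now on $p\in[0,1]$ is fixed. An arbitrary initial state, or an input, can place $X$ and $Y$ outside $\mathcal M$ and so forge a certificate. We measure this by

$$m=\max\{|X|,|Y|\},\qquad d=\max\{\operatorname{dist}(X,\mathcal M),\operatorname{dist}(Y,\mathcal M)\}\le m,\qquad b=\frac d{1+d}.$$

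The functions $m$, $d$ and $b$ are 1-Lipschitz. The next lemma shows that any progress obtained by forgery is paid for by a decrease in $b$. A superscript $+$ denotes the value at $G_p(x)$.

**Lemma 3.2.** For every $x$ we have $m^+\le\max\{m,s(z)\}$, $b^+\le b$ and $r^+\le\sqrt2\,r$. If $z=re^{i\theta}\ne0$, there is an argument $\theta^+$ of $z^+$ such that:

a) $\log r^+-\theta^+\le\log r-\theta$;

b) if $\kappa\in\tilde K_p$ and $\theta+b\le\kappa$, then $\theta^++b^+\le\kappa$;

c) if $r\ge1$, then $\log r^+\le\log r+b-b^+$.

*Proof.* The bound on $r^+$ is immediate from (7). The functions $m$ and $d$ are convex in $(X,Y)$, and $(X^+,Y^+)$ is a convex combination of $(X,Y)$ and the $\Gamma_j$. We have $m(\Gamma_j)\le\max\{m,s(z)\}$, $d(\Gamma_j)\le d$ and $d(\Gamma_0)=0$. This gives the bound on $m^+$, and also $d^+\le(1-c_0)d$. By concavity of $t\mapsto t/(1+t)$,

$$b^+\le b-\frac{c_0d}{(1+d)^2}. \tag{8}$$

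Write $-\log(1-(1+i)a)=\varrho(a)+i\vartheta(a)$, using the continuous branch that vanishes at $a=0$. Differentiation gives

$$\varrho'(a)=\frac{1-2a}{1-2a+2a^2},\qquad\vartheta'(a)=\frac1{1-2a+2a^2}\in(0,2].$$

Thus $(\vartheta-\varrho)'$ has the sign of $a$, and

$$\varrho(a)\le\vartheta(a)\le2a_+\qquad\text{for all }a\in\mathbb R. \tag{9}$$

Taking $\theta^+=\theta+\vartheta(c_0A)$ proves a).

For the other two items, note that $(1+m)^4\le4(1+m^2)^2$, whence

$$2C_0(1+r^2)\,\omega\le(1+m)^{-3}. \tag{10}$$

b) By Lemma 3.1a), the functional $\langle Q(p,r,\kappa),\cdot\rangle$ is nonpositive on $\mathcal M$. Its value at $X$ is therefore at most $|Q(p,r,\kappa)|\,d$. Put $\Delta=\kappa-\theta-b\ge0$, so that $|\theta-\kappa|=b+\Delta$. From (6), (10) and $b\le d\le m$,

$$2A_+\le\frac{d+m(b+\Delta)}{(1+m)^3}\le\frac d{(1+d)^2}+\Delta .$$

Now (8) and (9) yield $\theta^++b^+\le\theta+b+c_0\Delta\le\kappa$.

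c) If $r\ge1$, then $\langle Q(p,r,\theta),\cdot\rangle$ is itself nonpositive on $\mathcal M$. Hence $2A_+\le d/(1+d)^2$, and c) follows from (8) and (9). ∎

Let $\kappa(\theta)$ be the least point of $\tilde K_p\cap[\theta,\infty)$. We call $F:\mathbb R\to\mathbb R$ a *staircase* if it is nondecreasing and, for all $\theta$,

$$F(\theta+\pi)=F(\theta)+1,\qquad|\pi F(\theta)-\theta|\le\pi,\qquad F(\theta)=F(\kappa(\theta)).$$

Given a staircase, put

$$\Psi=\pi+\pi F(\theta+b)-\theta,\qquad V=re^{\Psi},\qquad W=\max\{V,m,|v|\},$$

with $V=0$ when $z=0$. The value of $\Psi$ does not depend on the choice of argument, and it lies in $[0,2\pi+1]$.

**Lemma 3.3.** For every staircase, every $x$ and every $t\ge0$,

$$\tfrac12|x|\le W(x)\le e^{2\pi+1}|x|,\qquad W(G_p(x))\le W(x),\qquad W(e^{-t}x)\le e^{-t}W(x). \tag{11}$$

Moreover, $\Sigma_p$ satisfies (4) and (5) for every $\sigma\in\mathcal I$.

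*Proof.* The first claim in (11) follows from $r\le V\le e^{2\pi+1}r$. For $z\neq0$, Lemma 3.2b) gives

$$F(\theta^++b^+)\le F(\kappa(\theta+b))=F(\theta+b).$$

Together with Lemma 3.2a), this shows $V^+\le V$, which is also true for $z=0$. Since $m^+\le\max\{m,r\}\le W$ and $v^+=v$, the second claim follows. Along the flow, $\theta$ is constant and $b$ does not increase, because $\mathcal M$ is a cone. This proves the third claim.

For any $\kappa_0\in K_p$, the function $F(\theta)=\lceil(\theta-\kappa_0)/\pi\rceil$ is a staircase. Thus (11) implies (4).

To prove (5), consider

$$H=\big(\log\max\{r,2\}+b\big)+\max\{m,1\}+|v|.$$

None of the three summands increases along the flow or under $G_p$. For the first summand under $G_p$, use $r^+<2$ if $r<1$, and Lemma 3.2c) if $r\ge1$. The function $H$ is 4-Lipschitz, $H(0)\le2$, and $\log(1+|x|)\le2H(x)$. Hence

$$\log(1+|x(t)|)\le2\Big(2+4|x(t_0)|+4\sum_{\tau\in\sigma\cap(t_0,t]}|u(\tau)|\Big),$$

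which is (5). ∎

The last lemma shows that $\tilde K_p$ is the only obstacle to growth. A *chain* is a finite sequence $x_0,\dots,x_N$, $N\ge1$, with $x_j=G_p(x_{j-1})+u_j$. Its *$\rho$-cost* is $\sum_j\rho(|u_j|)$.

**Lemma 3.4.** Let $\rho\in\mathcal K_\infty$ satisfy $h_\rho(K_p)=0$. For every $\delta>0$ there is a chain with $|x_0|\le\delta$, $|x_N|\ge1/2$ and $\rho$-cost at most $\delta$.

*Proof.* For $\xi=(z,X,Y)$ and $\xi'=(z',X',Y')$, let $L(\xi,\xi')$ be the infimum of the costs of chains from $(\xi,0)$ to $(\xi',0)$. Concatenation shows that $L$ satisfies the triangle inequality. Since $(\xi,0)$ is a fixed point,

$$L(\xi,\xi')\le\rho(|\xi-\xi'|). \tag{12}$$

Write $\xi\rightsquigarrow\xi'$ if $L(\xi,\xi')=0$. By these two facts, the relation is reflexive, transitive and closed. Put $\iota(z)=(z,s(z)\mathbf m(0),s(z)\mathbf m(0))$.

*Step 1: writing a certificate.* We claim that $\xi\rightsquigarrow(z,\Gamma_j(\xi))$ for $j\ge1$. Use one input to set $v=\eta e_j$, with $\eta>0$, and then iterate with zero input. Neither $z$ nor $\Gamma_j$ changes during the iteration, and $(X,Y)$ converges to $\Gamma_j$. After enough steps, one input of norm at most $2\eta$ resets $v$ to zero and removes the remaining error. The cost is at most $2\rho(2\eta)$, and $\eta$ is arbitrary.

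Taking $j=1$ gives $(z,X,Y)\rightsquigarrow\iota(z)$. Taking $j\ge3$ and then $j=2$ gives $(z,X,X)\rightsquigarrow(z,T_jX,T_jX)$. Consequently, for $z\ne0$ and any $\nu\in\mathbb Z^k$, there is $\lambda>0$ such that

$$\iota(z)\rightsquigarrow(z,\lambda\mathbf m(\nu),\lambda\mathbf m(\nu)). \tag{13}$$

*Step 2: using a certificate.* Let $\xi(\cdot)$ solve

$$\dot z=(1+i)Az,\qquad\dot X=-X,\qquad\dot Y=-Y. \tag{14}$$

We claim that $\xi(0)\rightsquigarrow\xi(t)$ for $t>0$. Set $v=\eta e_0$, with $\eta$ chosen so that $c_0=t/N$. Then (7) is a smooth one-step scheme with step $t/N$, consistent with (14). Its $N$-th iterate therefore tends to $\xi(t)$ as $N\to\infty$. Again only two nonzero inputs are needed, and both tend to zero.

Suppose that $0<r\le1/2$ and $\theta\notin\tilde K_p$. Choose $\nu$ by Lemma 3.1b). At the right-hand point of (13) we have $A=\omega\lambda q_\nu>0$. The solution of (14) from that point has $z(t)=z\exp\big((1+i)\int_0^tA\big)$. Together with Step 1, this gives

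$$\iota(z)\rightsquigarrow\iota(ze^{(1+i)\tau})\quad\text{for all sufficiently small }\tau\ge0. \tag{15}$$

*Step 3: following a spiral.* Let $0<r_0<\min\{\delta/3,1/2\}$ and $\tau_*=\log(1/(2r_0))$. Define $\gamma(\tau)=\iota(r_0e^{(1+i)\tau})$ on $[0,\tau_*]$, and let $B\ge1$ be a Lipschitz constant of $\gamma$.

If $0\le\tau<\tau'\le\tau_*$ and $[\tau,\tau')$ misses $\tilde K_p$, then $\gamma(\tau)\rightsquigarrow\gamma(\tau')$. Indeed, the set of $t\in[\tau,\tau']$ with $\gamma(\tau)\rightsquigarrow\gamma(t)$ is closed and nonempty, and by (15) its maximum cannot be less than $\tau'$.

The compact set $\tilde K_p\cap[0,\tau_*]$ has zero $h_\rho$-content. Each open interval $I$ can be covered by $\lceil B\rceil+1$ open intervals of length $|I|/B$. Hence this compact set has a finite cover by open intervals $I_j$ with $\sum_j\rho(B|I_j|)<\delta$.

Advance from $\tau=0$ to $\tau_*$ as follows.

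- If $\tau$ lies in some $I_j$, pass to $\min\{\sup I_j,\tau_*\}$. By (12) this costs at most $\rho(B|I_j|)$.
- Otherwise pass to $\min\{\kappa(\tau),\tau_*\}$, for which the value of $L$ is zero.

Each $I_j$ is used at most once, and a move of the second kind either ends the process or is followed by one of the first kind. Thus $L(\gamma(0),\gamma(\tau_*))<\delta$. Since $|\gamma(0)|\le3r_0\le\delta$ and $|\gamma(\tau_*)|\ge1/2$, the lemma follows. ∎

### D. Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.2.* Take $G$ from (7). Estimates (4) and (5) are given by Lemma 3.3.

i) Suppose that $\mathcal S$ is not UIB. Then $n^\sigma_{(s,s+1]}$ is unbounded over $\sigma\in\mathcal S$ and $s\ge0$, since otherwise a multiple of $\lceil t\rceil$ would serve as $\varphi(t)$. By subdividing, for all $N\in\mathbb N$ and $\eta>0$ we find $\sigma\in\mathcal S$ and $t_0\ge0$ with $n^\sigma_{(t_0,t_0+\eta]}\ge N$.

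Given $\delta>0$, take the chain of Lemma 3.4, with $N$ steps. Start $\Sigma_p$ from $x_0$ at time $t_0$. Apply $u_1,\dots,u_N$ at the first $N$ impulse times and zero input at all other times. The states after these jumps satisfy

$$y_0=x_0,\qquad y_j=G_p(e^{-\Delta_j}y_{j-1})+u_j,\qquad0\le\Delta_j\le\eta .$$

By continuity, $|y_N|\ge1/4$ if $\eta$ is small. The input vanishes almost everywhere, so (3) with $\rho_2=\rho$ would give $\alpha(1/4)\le\beta(\delta,0)+\delta$. This is false for small $\delta$.

ii) Let $h=h_\rho(K_p)>0$. Define $F(\theta)=h_\rho(K_p\cap[0,\theta])/h$ on $[0,\pi]$, and extend it by $F(\theta+\pi)=F(\theta)+1$. For $0\le\theta<\theta'\le\pi$, subadditivity gives

$$0\le F(\theta')-F(\theta)\le h_\rho(K_p\cap(\theta,\theta'))/h\le\rho(\theta'-\theta)/h .$$

Thus $F$ is a continuous staircase. Put $\bar\rho(t)=\rho(t)+t$, and let $C$ denote constants that depend only on $h$. Then $|F(\theta')-F(\theta)|\le C\bar\rho(|\theta'-\theta|)$ on all of $\mathbb R$.

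We claim that the corresponding function $W$ satisfies

$$W(x')\le W(x)+C(1+W(x))\,\bar\rho(\epsilon),\qquad\epsilon=|x'-x|. \tag{16}$$

Since $m$ and $|v|$ are 1-Lipschitz, only $V$ needs attention. If $z=0$ or $z'=0$, then $V(x')-V(x)\le e^{2\pi+1}\epsilon$. Otherwise choose arguments with $|\theta'-\theta|\le\pi\epsilon/r$. Then $|\theta'-\theta|+|b'-b|\le\lambda\epsilon$, where $\lambda=\pi(1+r)/r\ge1$. By concavity,

$$|\Psi'-\Psi|\le C\bar\rho(\lambda\epsilon)\le C\lambda\bar\rho(\epsilon).$$

Consequently,

$$V(x')-V(x)\le e^{2\pi+1}(\epsilon+r|\Psi'-\Psi|)\le C(1+r)\bar\rho(\epsilon),$$

and (16) follows because $r\le W(x)$.

By (11) and (16), a jump at time $\tau$ multiplies $1+W$ by at most $e^{C\bar\rho(|u(\tau)|)}$. Put $a=e^{-(t-t_0)}W(x(t_0))$ and $S=C\sum\bar\rho(|u(\tau)|)$, where the sum runs over $\sigma\cap(t_0,t]$. Induction over flow intervals and jumps yields

$$W(x(t))\le e^S(1+a)-1\le a+a^2+(e^S-1)+(e^S-1)^2 .$$

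Let $E$ be the energy with $\rho_2=\rho$ and any $\rho_1$. A concave $\rho\in\mathcal K_\infty$ is subadditive, so $S\le C(E+\rho^{-1}(E))$. It follows that

$$|x(t)|\le\beta_0(|x(t_0)|,t-t_0)+\chi(E)$$

for some $\beta_0\in\mathcal{KL}$ and $\chi\in\mathcal K_\infty$ independent of $\sigma$. Hence (3) holds with $\alpha(t)=\chi^{-1}(t/2)$ and $\beta=\chi^{-1}\circ\beta_0$.

iii) If $K_p$ is uncountable, it carries a nonatomic probability measure. The distribution function of this measure is bounded and uniformly continuous, so it has a concave modulus of continuity $\rho\in\mathcal K_\infty$. Then $h_\rho(K_p)\ge1$. Item ii) gives weak iISS, and the function $W$ in its proof is continuous and satisfies (11).

If $K_p$ is countable, then $h_\rho(K_p)=0$ for every $\rho$, and item i) excludes weak iISS. Suppose that a continuous positive definite $W$ with $W\circ G_p\le W$ existed. Choose $R$ such that $|G_p(x)|\le R-1$ for $|x|\le1/4$. Let $\rho\in\mathcal K_\infty$ be a modulus of continuity of $W$ on the ball of radius $R$.

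For $\delta<\min\{1/4,\rho(1)\}$, stop the chain of Lemma 3.4 at its first point $x_j$ with $|x_j|>1/4$. Then $|x_j|\le R$ and $W(x_j)\le W(x_0)+\delta$. The right-hand side tends to zero with $\delta$. This contradicts the positivity of $W$ on the compact set $\{1/4\le|x|\le R\}$. ∎

Theorem 3.1 requires a suitable choice of $\mathbf K$. The following lemma adapts classical arguments and is proved in the Appendix.

**Lemma 3.5.** There is an effectively closed $\mathbf K\subset[0,1]^2$ whose sections are exactly the compact subsets of $[0,1]$ that contain $0$, and for which $P=\{p\in[0,1]:K_p\text{ is uncountable}\}$ satisfies:

a) $P$ is complete analytic and $P\cap\mathbb Q$ is $\Sigma^1_1$-complete;

b) for some rational $p\in P$, $h_\rho(K_p)=0$ for every computable $\rho\in\mathcal K_\infty$.

*Proof of Theorem 3.1.* Apply Theorem 3.2 to the set of Lemma 3.5. Item a) consists of (4) and (5). Items b) and e) follow from Theorem 3.2iii), and item c) is Lemma 3.5a). Item d) follows from Lemma 3.5b) and Theorem 3.2i). ∎

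### E. Previous results are optimal

Corollary 3.1 of [5], which is Theorem 3.2 of [6], states the following. If $f,g\in\mathcal{AL}$ and $\mathcal S$ is UIB, then (1) is weakly iISS uniformly over $\mathcal S$ if and only if it is weakly 0-GUAS and UBEBS uniformly over $\mathcal S$. Its hypothesis on $\mathcal S$ cannot be relaxed at all.

**Corollary 3.1.** Let $\mathcal S\subset\mathcal I$ and let $\Sigma_p$ be as in Theorem 3.1. The following are equivalent.

a) $\mathcal S$ is UIB.

b) For all $f,g\in\mathcal{AL}$, weak 0-GUAS and UBEBS imply weak iISS, all uniformly over $\mathcal S$.

c) The set of $p\in[0,1]$ for which $\Sigma_p$ is weakly iISS uniformly over $\mathcal S$ is Borel.

d) The set of rational $p\in[0,1]$ with this property is arithmetical.

*Proof.* The result just quoted gives a) ⇒ b). Under b), Theorem 3.1a) shows that every $p\in[0,1]$ has the property, so c) and d) hold. If a) fails, then c) and d) both fail by Theorem 3.1b) and c). ∎

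**Remark 3.1.** Suppose that, over some family that is not UIB, weak iISS were equivalent to weak 0-GUAS, UBEBS and a third condition. On the systems $\Sigma_p$, that condition would hold exactly for $p\in P$. It could therefore not be assembled by countably many quantifiers and connectives from conditions that are open or closed in $p$. This excludes the usual $\epsilon$-$\delta$ conditions on trajectories, including those that refer to gains from a countable list.

**Remark 3.2.** Over a UIB family, the proof in [5] gives $\Sigma_p$ the jump gain $\rho(t)=t$ for every $p\in[0,1]$. Over any other family, Theorem 3.2 shows that $\rho(t)=t^a$, $0<a\le1$, is a jump gain exactly when $K_p$ has positive $a$-dimensional Hausdorff measure. The critical exponent thus takes every value in $[0,1]$ as $p$ varies, although the bounds (4) and (5) stay the same. There is no conflict with the strong equivalence of [5], because the fixed points with $v=0$ prevent strong 0-GUAS over such a family.

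## IV. Conclusions

We have shown that the UIB condition is the exact boundary of the weak characterization of iISS. Beyond it, weak iISS is non-Borel in a single real parameter and $\Sigma^1_1$-complete at rational parameter values, for a linear flow and a rational jump map without poles. The same holds for the existence of a continuous positive definite function that does not increase under that map.

The dimension of the examples comes from a universal Diophantine polynomial, and we have not estimated it. The input acts only at the jumps. Polynomial jump maps, small dimensions, and inputs that also enter the flow additively are not covered by these results.

## Appendix

### A. Proof of Lemma 3.5

Let $I_0,I_1,\dots$ effectively list the bounded open intervals with rational endpoints. Let $Z_e^y\subset\mathbb N_0$ be the set enumerated by the $e$-th oracle program with binary oracle $y$. Identify each point $p=\sum_{j\ge1}2p_j3^{-j}$ of the middle-thirds Cantor set $\mathcal C$ with its digit sequence $(p_j)\in\{0,1\}^{\mathbb N}$. Define

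$$O_p=\begin{cases}\bigcup_{i\in Z_e^y}I_i&\text{if }p\in\mathcal C\text{ has digits }1^e0y,\\ \emptyset&\text{if }p=1,\\ \mathbb R&\text{if }p\notin\mathcal C,\end{cases}\qquad K_p=\{0\}\cup([0,1]\setminus O_p).$$

The complement of $\mathbf K$ in the square is obtained from two r.e. families of rectangles. The first consists of the products of the gaps of $\mathcal C$ with $(0,2)$. The second consists of the products $U\times(I_i\cap(0,2))$, where $U$ is a rational open interval and $U\cap\mathcal C$ is determined by a finite digit string that forces $i\in Z_e^y$. Hence $\mathbf K$ is effectively closed. Choosing $e$ with $Z_e^y=\{i:y_i=1\}$ shows that every compact subset of $[0,1]$ containing $0$ is a section.

a) By the Cantor–Bendixson theorem and compactness, $K_p$ is uncountable exactly when there is a family of closed rational intervals, indexed by finite binary words, with two properties. Each interval meets $K_p$, and each contains its two successors, which are disjoint. Meeting $K_p$ is a closed condition on $p$, and its negation is r.e. for rational $p$. Thus $P$ is analytic and $P\cap\mathbb Q$ is $\Sigma^1_1$.

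For hardness we follow Hurewicz's argument (see [17, Thm. 27.5], and [18] for the effective version). Given a tree $T$ of finite sequences in $\mathbb N_0$, let $C_T\subset\mathcal C$ consist of the digit sequences that do not begin with any word

$$0^{a_1}1b_1\cdots0^{a_j}1b_j,\qquad j\ge1,\quad(a_1,\dots,a_j)\notin T,\quad b_1,\dots,b_j\in\{0,1\}.$$

Every binary sequence either is eventually zero or splits uniquely into infinitely many blocks $0^a1b$. The digits $b_j$ are unconstrained. Therefore $C_T$ is uncountable exactly when $T$ has an infinite branch.

One fixed oracle program $e_1$ enumerates, from the characteristic function $y_T$ of $T$, intervals whose union is the complement of $C_T$. The map sending $T$ to the point with digits $1^{e_1}0y_T$ is continuous. The trees with an infinite branch form a complete analytic set [17, Thm. 27.1], so $P$ is complete analytic.

By Kleene's theorem [19, Ch. 16], there is a uniformly computable sequence of trees $T^{(j)}$ such that $\{j:T^{(j)}\text{ has an infinite branch}\}$ is $\Sigma^1_1$-complete. From $j$ we can compute a program $e(j)$ that ignores its oracle and enumerates the complement of $C_{T^{(j)}}$. The rational number $1-3^{-e(j)}$ has digits $1^{e(j)}00\cdots$. It belongs to $P$ exactly when $T^{(j)}$ has an infinite branch. Hence $P\cap\mathbb Q$ is $\Sigma^1_1$-complete.

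b) Let $P'$ be the set of rational $p\in[0,1]$ such that $h_\rho(K_p)>0$ for some computable $\rho\in\mathcal K_\infty$. Then $P'\subset P$.

By compactness of $K_p$ and continuity of $\rho$, we have $h_\rho(K_p)>0$ exactly when there is $j$ such that every finite cover of $K_p$ by rational open intervals satisfies $\sum\rho(|I|)\ge1/j$. Being such a cover is an r.e. condition. Being a program for a $\mathcal K_\infty$ function is an arithmetical condition. Thus $P'$ is arithmetical, and by a) it differs from $P\cap\mathbb Q$. Any point of $(P\cap\mathbb Q)\setminus P'$ has the required property. ∎
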